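\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\title{Closing the Duality Gap in Planar Binary MRFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an approximation scheme for planar binary Markov random fields (MRFs)
with arbitrary unary and pairwise potentials, whose error is an $\eps$ fraction
of the duality gap of the tree-reweighted bound. It is randomized and takes time
$n^{O(\log\log n)}$ for fixed $\eps$. Equivalently, it approximates weighted
Min 2CNF Deletion on planar graphs within $1+\eps$. The best earlier ratio we
know of is the $O(\sqrt{\log n})$ that holds for all graphs. We also prove that
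the planar cycle covering bound of Yarkony, Ihler and Fowlkes always recovers a
constant fraction of the same gap, which gives a constant ratio in polynomial
time. Relative to the gap that their bound leaves, any finite ratio is NP-hard.
\end{abstract}

\section{Introduction}

A dual-decomposition method supplies a lower bound on the minimum energy
$E_{MAP}$ of a graphical model. With tree subproblems the best bound is the
tree-reweighted value $E_{TRW}$ \citep{WJW}, and what remains of the problem is
measured by the duality gap
\[
\Delta=E_{MAP}-E_{TRW}.
\]
For planar binary MRFs, \citet{YIF} introduced the planar cycle covering bound
$E_{PCC}$, which accounts for all cycles by means of one planar matching problem.
It closed the gap on most of their test instances. It cannot always do so, unless
P${}={}$NP \citep{Barahona}. This leaves two questions. How much of the gap is
the bound guaranteed to close, and how much can be closed by any fast algorithm?

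Existing approximation schemes for planar MRFs answer neither question. They
discard a small fraction of the edges, so their error is a fraction of the total
strength of the potentials. That total can exceed $\Delta$ by an arbitrary
factor. A large submodular region, for example, has no duality gap at all.

We prove two guarantees in terms of $\Delta$. First, there is an absolute
constant $C$ such that every planar binary MRF satisfies
\[
E_{PCC}\ \ge\ E_{TRW}+\Delta/C
\]
(Theorem~\ref{thm:pcc}). Second, and this is the main result, a state $X$ with
\[
E(X)\ \le\ E_{MAP}+\eps\Delta
\]
can be found in randomized time $n^{O(\eps^{-2}+\eps^{-1}\log\log n)}$, times a
polynomial in the input length (Theorem~\ref{thm:main}). Neither result
restricts the signs or sizes of the potentials. The second running time falls
short of polynomial because of the $\log\log n$ in the exponent.

\section{Binary MRFs as Weighted Clauses}

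Let $G=(V,\mathcal E)$ be a planar graph on $n$ vertices. Up to a constant, a
binary MRF on $G$ has energy
\[
E(X)=\sum_{ij\in\mathcal E}\theta_{ij}[X_i\ne X_j]+\sum_i\theta_i[X_i\ne0],
\qquad X\in\{0,1\}^V .
\]
We take the parameters to be rational. The \emph{local polytope} consists of the
pseudo-marginals $\mu$, that is, distributions on the vertices and on the edges
that agree where they overlap. Minimizing the expected energy over it gives
$E_{TRW}$, which is also known as the roof dual \citep{HHS,BH}.

An optimal dual solution of this linear program rewrites $E$ as $E_{TRW}$ plus
nonnegative vertex and edge tables. Each table entry is the price of violating a
clause with one or two literals. So in polynomial time we obtain
\begin{equation}\label{eq:clauses}
E(X)=E_{TRW}+F(X),\qquad F(X)=\sum_c w_c\,[X\text{ violates }c],\qquad w_c\ge0,
\end{equation}
where each two-literal clause lies on an edge of $G$, and $\min F=\Delta$.
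Minimizing such an $F$ is the problem Min 2CNF Deletion.

Fix $\mu$. Let $m(a)$ be the probability that the literal $a$ is true, and $x_c$
the probability that $c$ is violated. The two sides of \eqref{eq:clauses} are
the same multilinear polynomial, so $\mu$ has energy $E_{TRW}+\sum_c w_cx_c$. A
clause $c=a\vee b$ is the implication $\bar a\to b$. Define its \emph{length}
$y_c$ as the probability that $\bar a$ and $b$ differ. Then
\begin{equation}\label{eq:key}
m(\bar a)-m(b)+y_c=2x_c .
\end{equation}
Both of our algorithms rest on this identity. The length of a clause may be far
larger than $x_c$, so cutting edges in proportion to their lengths is too
expensive. But suppose that $\phi$ changes by at most $y_c$ across each clause.
Then $m+\phi$ \emph{drops} by at most $2x_c$ along each implication, and only
drops are costly when we apply a threshold.

\section{Approximate Inference in Planar Graphs}

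The layering method of \citet{Baker} gives polynomial-time schemes for planar
Ising models \citep{BBT} and for maximizing a sum of nonnegative potentials
\citep{Wang,FLM}. For binary models its error is of order
$\eps\sum|\theta_{ij}|$, and $\Delta\le\sum|\theta_{ij}|$ always holds.
Minimizing a sum of nonnegative potentials within a ratio is harder. With three
labels it is intractable even on planar graphs \citep{LSH}. With two labels,
exact algorithms exist when few clauses must be deleted \citep{RO} and, for
independent sets, when few faces are odd \citep{FKM}.

On general graphs Min 2CNF Deletion has an $O(\sqrt{\log n})$-approximation
\citep{ACMM}, and no constant ratio is possible under the Unique Games
Conjecture \citep{CKKRS}. When all constraints are equalities or disequalities,
low-diameter decomposition gives a constant ratio on minor-free graphs
\citep{KPR,AL}. Implications make the problem directed, and the corresponding
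tools for planar digraphs lose a factor $O(\log^2n)$ \citep{KS,CJ}. We know of
no earlier constant ratio for planar Min 2CNF Deletion.

Our scheme uses several established ideas. These are Baker's layers,
shortest-path separators \citep{LT,Thorup}, truncated exponential radii
\citep{Bartal}, and the extraction of a mixed strategy from the ellipsoid method
\citep{CV}. Dynamic programming over boundaries that a good solution seldom
crosses goes back to \citet{Arora}. The closest work of that kind is the
quasi-polynomial $(2+\eps)$-approximation for planar sparsest cut of
\citet{CGKL}. What we add is the use of \eqref{eq:key} to handle implications,
and a method of finding such boundaries that charges each vertex essentially
once, rather than once for each level of recursion.

\section{Rounding the Planar Cycle Covering}

The covering graph of \citet{YIF} has an extra variable $X_0^f$ in each face $f$
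of $G$, joined to the vertices of that face. Their bound is
\[
E_{PCC}=\max_{\sum_f\theta_i^f=\theta_i}\ \min_X\
\sum_{ij}\theta_{ij}[X_i\ne X_j]+\sum_{i,f}\theta_i^f[X_i\ne X_0^f].
\]

Given $\mu$, form the undirected \emph{literal graph}, in which a clause
$c=a\vee b$ contributes the edges $\bar a b$ and $a\bar b$, both of length $y_c$.
Call $\mu$ \emph{cycle consistent} if every literal is at distance at least $1$
from its negation. Shortest paths separate these constraints, so a cheapest
cycle-consistent $\mu$ can be found in polynomial time.

\begin{lemma}\label{lem:dual}
Some cycle-consistent $\mu$ has energy $E_{PCC}$.
\end{lemma}
\begin{proof}
By linear programming duality there is a distribution $\nu$ on states of the
covering graph such that $m_i=\nu(X_i\ne X_0^f)$ is the same for all faces $f$
at $i$, and
\begin{equation}\label{eq:nu}
E_{PCC}=\sum_{ij}\theta_{ij}z_{ij}+\sum_i\theta_im_i,
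\qquad z_{ij}=\nu(X_i\ne X_j).
\end{equation}
For an edge $ij$ on a face $f$, let $\mu_{ij}$ be the law of
$(X_i\oplus X_0^f,\,X_j\oplus X_0^f)$. It has marginals $m_i,m_j$ and
disagreement probability $z_{ij}$. So $\mu$ lies in the local polytope and has
energy $E_{PCC}$. The length of an edge of the literal graph is the
$\nu$-probability that its ends differ. In every state, some edge on a path from
$a$ to $\bar a$ has differing ends. Hence the path has length at least $1$.
\end{proof}

We use the following padded decomposition theorem \citep{KPR,Rao,FT}. There is a
constant $0<\kappa\le1$ such that, for every planar graph with nonnegative edge
lengths and every $\rho>0$, one can sample in polynomial time a partition of the
vertices with two properties. Vertices in the same part are at distance at most
$\rho$ in the graph. For each $v$, with probability at least $1/2$, the ball of
radius $\kappa\rho$ about $v$ lies in the part of $v$.

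\begin{theorem}\label{thm:pcc}
There is an absolute constant $C$ such that, for every planar binary MRF, one
can sample in expected polynomial time a state $X$ with
\[
\Ex\,E(X)-E_{TRW}\ \le\ C\,(E_{PCC}-E_{TRW}).
\]
In particular $E_{PCC}\ge E_{TRW}+\Delta/C$ and $\Ex F(X)\le C\Delta$.
\end{theorem}
\begin{proof}
Take a cheapest cycle-consistent $\mu$ and put $\gamma=\kappa/12$. Consider the
planar multigraph on $V$ with an edge of length $y_c$ for each two-literal
clause. Given a padded partition of it with $\rho=1/4$, define a function $\phi$
on literals as follows.

Choose a base literal in each part. Paths in the multigraph lift to the literal
graph, so each variable in the part has a literal within distance $1/4$ of the
base. By cycle consistency it has only one, which we call \emph{favored}. For
the favored literal of $v$, let $\phi$ be the smaller of $3\gamma$ and the
distance from $v$ to the outside of its part. Let $\phi=0$ on all other literals.

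Across an edge of length $y_c$, the function $\phi$ changes by at most $y_c$.
This is clear if $y_c\ge3\gamma$. If the ends lie in different parts, both
values are in $[0,y_c]$. Otherwise the ends are both favored or both unfavored,
since any other arrangement gives a path of length at most $1/2+3\gamma<1$ from
a literal to its negation. The triangle inequality then applies.

We assign the variables in independent rounds. In round $0$, put $g=m$ and draw
$t$ uniformly from $[\frac12,\frac12+\gamma]$. In each later round, sample a new
partition, put $g=m+\phi$, and draw $t$ uniformly from
$[\frac12+\gamma,\frac12+2\gamma]$. In every round, make true each literal of an
unassigned variable that has $g>t$.

Round $0$ never selects both literals of a variable. The literals it leaves
unassigned have $|m-\frac12|\le\gamma$. So later rounds select only favored
literals, and each of them assigns any given remaining variable with probability
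at least $1/2$.

Suppose that $c=a\vee b$ ends up violated. In the first round that assigns one
of its variables, either $g(\bar a)>t\ge g(b)$ or $g(\bar b)>t\ge g(a)$. By
\eqref{eq:key}, this event has probability at most $4x_c/\gamma$ in each round.
The expected number of rounds that start with both variables unassigned is at
most $3$. So $c$ is violated with probability at most $12x_c/\gamma$. A unit
clause can be violated only if $x_c\ge\frac12-\gamma$, so it obeys the same
bound. Summing over clauses and using Lemma~\ref{lem:dual} gives $C=12/\gamma$.
\end{proof}

\section{Separators with Few Label Changes}

To improve $C$ to $1+\eps$, we look for separators along which an optimal state
changes label only a few times. Such labelings can be enumerated. We create
these separators by clamping some variables to their values in a known state.

Fix that state, let $W\ge\Delta$ be its value of $F$, and rename the labels so
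that it is identically $0$. We assume $W>0$. Identify a state with its set of
$1$s, and fix an optimal set $S^*$, unknown to the algorithm. Add edges without
clauses until $G$ is a plane triangulation. Assume that $n\ge4$ and that
$1/\eps\ge8$ is an integer.

Each clause has only positive literals, has only negative literals, or is an
implication $u\to v$ between two variables. Write $w_{uv}$ for the weight of
$u\to v$. Let $p_v$ be the total weight of the all-positive clauses that contain
$v$. These are the clauses violated by the zero state, so $\sum_vp_v\le2W$.

A vertex is \emph{free} until it is clamped to $0$. If $U$ is the set of free
vertices, the \emph{price} of clamping $Z\subseteq U$ is
\[
\pi(Z)=\sum_{v\in Z}p_v+\sum_{u\in U\setminus Z,\ v\in Z}w_{uv}.
\]
Only the clauses counted here can become violated when $Z$ is removed from a
subset of $U$. Therefore
\begin{equation}\label{eq:price}
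F(S^*\cap U\setminus Z)\le F(S^*\cap U)+\pi(Z).
\end{equation}

Let $Q$ be the polytope of points $q=(m,y)$ with $m\in[0,1]^V$ and
$|m_u-m_v|\le y_{uv}\le1$ on each edge. Following \eqref{eq:key}, define
\[
x_{uv}=\tfrac12\,(m_u-m_v+y_{uv})\ge0 .
\]
We write $y(P)$ for the total length of a subgraph $P$. The indicator vectors of
$S^*$ and of its cut form a point $q^*=(m^*,y^*)$ of $Q$, and
$\sum w_{uv}x^*_{uv}\le\Delta\le W$. The point $q^*$ stays fixed throughout; it
is not updated when vertices are clamped.

Our constructions depend on a point of $Q$. The next lemma makes up for not
knowing $q^*$.

\begin{lemma}\label{lem:mix}
Let $Q'$ be a nonempty, explicitly given rational polytope, and let $\eta>0$ be
rational. Suppose that each of finitely many outcomes $o$ has an affine function
$Y_o$ of polynomial encoding length. Suppose also that, given a rational
$q\in Q'$, we can find in polynomial time an outcome with $Y_o(q)\le0$. Then we
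can find in polynomial time a distribution on polynomially many outcomes such
that $\Ex Y_o(q)\le\eta$ for all $q\in Q'$.
\end{lemma}
\begin{proof}
The polytope $\{q\in Q':Y_o(q)\ge\eta\text{ for all }o\}$ is empty, and we have
a separation oracle for it. The ellipsoid method detects emptiness after
polynomially many calls \citep{GLS}. It would run identically if only the
returned outcomes existed. So $\max_q\min_oY_o(q)<\eta$, where $o$ ranges over
those outcomes. The minimax theorem gives the distribution, and a linear program
computes it.
\end{proof}

\subsection{Layers}

A \emph{layering} consists of disjoint, pairwise nonadjacent sets
$V_j\subseteq V$, a tree $\Gamma_j\subseteq G$ containing at most one vertex of
$V_j$, and a path $P_v$ from each $v\in V_j$ to $\Gamma_j$. The set $Z_0$ of
vertices in no layer is clamped. Each other vertex has an \emph{account}
\[
a_v(q)=2\eps\sum_u w_{uv}x_{uv}+\eps^2p_v\,y(P_v),
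\]
which is a nonnegative linear function on $Q$. It will pay for clamping $v$
later. Put $a_Z=\sum_{v\in Z}a_v$ and $A=a_{V\setminus Z_0}(q^*)$.

\begin{lemma}\lab{lem:layers}
In polynomial time we can list layerings, one of which has
$\pi(Z_0)+A\le17\eps W$.
\end{lemma}
\begin{proof}
Given $q\in Q$, take a shortest-path tree for $y$ from a fixed vertex $r$, with
distances $f$. Draw $\omega$ uniformly from $[0,1/\eps)$, and put
$c_j=\omega+j/\eps$ for $j\in\mathbb Z$. Set
\[
V_j=\{v:\ f(v)+m_v\ge c_j+2,\quad f(v)-m_v\le c_{j+1}-2\},
\]
and keep the n nonempty ones or fewer. On $V_j$ we have
$c_j+1\le f\le c_{j+1}-1$. Edges have length at most $1$, so distinct layers are
nonadjacent. Let $\Gamma_j$ be the subtree on $\{r\}\cup\{v:f(v)\le c_j\}$, and
let $P_v$ be the tree path from $v\in V_j$ to $\Gamma_j$. Then
$y(P_v)\le1/\eps$. Hence the accounts at $q$ total at most
$2\eps\sum w_{uv}x_{uv}+2\eps W$.

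A clamped vertex has $f$ within $2$ of some $c_j$, which has probability at most
$4\eps$. Along $u\to v$, each of $m+f$ and $m-f$ drops by at most $2x_{uv}$. So
the probability that $u$ lies in a layer which misses $v$ is at most
$4\eps x_{uv}$. It follows that the affine function
\[
Y(q')=\pi(Z_0)+a_{V\setminus Z_0}(q')-6\eps\sum w_{uv}x'_{uv}-10\eps W
\]
has $\Ex_\omega Y(q)\le0$. Only $O(n)$ different layerings arise, so we can find
one with $Y(q)\le0$. Apply Lemma~\ref{lem:mix} with $\eta=\eps W$. Some layering
in the support has $Y(q^*)\le\eps W$, which gives the claim.
\end{proof}

\subsection{Regions}

Fix a layer $V_j$ and regard every vertex outside it as clamped. A \emph{region}
is a face $D$ of a connected subgraph $\Gamma\supseteq\Gamma_j$ of $G$. It is an
open disc tiled by triangles of $G$. Its boundary is a closed walk that uses
each side of an edge at most once. Some of these edge sides are \emph{marked}.
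The initial region is the only face of $\Gamma_j$, and it has no marks.

Suppose that $D$ has at least two triangles. Let $\Phi$ be a forest in $D$ that
spans its interior vertices, with each tree rooted at one boundary vertex.
Cutting $D$ along $\Phi$ leaves a triangulated polygon, whose triangles form a
dual tree. Choose a centroid $f_1$ of the dual tree for unit weights. Choose
another centroid $f_2$, weighting each triangle by its number of marked sides.

Add to $\Gamma$ the edges of $f_1$ and $f_2$, together with the at most six
\emph{root paths} of $\Phi$ from their corners to the boundary. The result
$\Gamma'$ is connected, and its faces within $D$ are the \emph{children} of $D$.
Keep the old marks. Also mark both sides of each new triangle edge, and both
sides of the edge at the root of each root path. We call this operation a
\emph{split}. A \emph{stretch} is a part of a boundary walk with no marked side.

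\begin{lemma}\label{lem:split}
A split has at most seven children. Each child is a single triangle or has at
most half the triangles of $D$. If $D$ has at most $48$ marks, so does each
child. Each stretch of a child is a stretch of $D$ or a walk within the root
paths.
\end{lemma}
\begin{proof}
Adding the root paths creates no face, and each of the at most six triangle
edges creates at most one.

An edge of $f_i$ that is a chord of the polygon, together with the root paths of
its ends, divides $D$ into two faces. These contain the two sides of the
corresponding edge of the dual tree. So every child other than $f_i$ lies in one
component of the dual tree minus $f_i$. A child other than $f_1,f_2$ thus has at
most half the triangles and at most $24$ old marks. There are at most $24$ new
marks.

An old side and a new side can be consecutive only at a vertex of $\Gamma$, and
all new sides at such vertices are marked. So a stretch is entirely old or
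entirely new. Old sides that are consecutive in a child were consecutive in $D$,
and unmarked new sides belong to the root paths.
\end{proof}

Repeated splitting reaches single triangles within $h=\lceil\log_2 2n\rceil$
levels. Put
\[
R_1=\eps^{-2},\qquad R_2=R_1+\lceil\eps^{-1}\ln(1+h)\rceil,\qquad L=6(R_2+1).
\]

\subsection{Trials}

Let $I$ be the set of free interior vertices of $D$. A \emph{trial} clamps a set
$Z\subseteq I$ and proposes a split. It also specifies a forest $T$, made of an
initial segment of each root path starting at the root. We require that $T$
contain every vertex of the root paths that is still free after the clamping.

\begin{lemma}\label{lem:trial}
For any rational $B>0$ we can compute in polynomial time a distribution on
trials such that every $q\in Q$ with $a_I(q)\le B$ satisfies
\begin{equation}\label{eq:trial}
\Ex\Big[\pi(Z)-a_Z(q)+\frac Bh\Big(\frac{y(T)}L-3\Big)\Big]\le0 .
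\end{equation}
\end{lemma}
\begin{proof}
Fix such a $q$. Let $d(v)$ be the $y$-distance from $v$ to the boundary of $D$,
and split along a shortest-path forest. Let $T$ consist of the parts of the root
paths where $d\le R_2+1$. Then $y(T)\le L$.

Put $g(v)=d(v)-m_v$, and draw $t\in[R_1,R_2]$ with distribution function
\[
H(t)=\frac{e^{\eps(t-R_1)}-1}{e^{\eps(R_2-R_1)}-1}.
\]
Extend $H$ by $0$ on the left and by $1$ on the right. By the choice of $R_2$,
we have $H'\le\eps(H+1/h)$ almost everywhere. Let $Z=\{v\in I:g(v)>t\}$. This
set contains every $v\in I$ with $d(v)>R_2+1$, so we have a valid trial.

If $v\in Z$, then $d(v)>R_1$. The path $P_v$ must meet the boundary of $D$, so
$y(P_v)>\eps^{-2}$. Hence $p_v\le\eps^2p_v\,y(P_v)$, and the second term of
$a_v(q)$ pays for $p_v$.

Next consider an implication $u\to v$ with $u$ free and $v\in I$. It contributes
to $\pi(Z)$ only if $g(u)\le t<g(v)$. This also holds when $u$ is on the
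boundary, where $g(u)\le0$. Since $g(v)-g(u)\le y_{uv}+m_u-m_v=2x_{uv}$, the
probability of this event is at most
\[
2x_{uv}\,\eps\big(H(g(v))+1/h\big)=2\eps x_{uv}\big(\Pr[v\in Z]+1/h\big).
\]
Summing gives $\Ex_t\pi(Z)\le\Ex_t a_Z(q)+B/h$.

There are at most $n+1$ possible sets $Z$. We can therefore find one for which
the affine function
\[
Y(q')=\pi(Z)-a_Z(q')+\frac Bh\Big(\frac{y'(T)}L-2\Big)
\]
is nonpositive at $q$. Apply Lemma~\ref{lem:mix} to
$Q'=\{q\in Q:a_I(q)\le B\}$, which contains $0$, with $\eta=B/h$.
\end{proof}

Call a trial \emph{good} if $y^*(T)\le4L$. Inequality \eqref{eq:trial} controls
only a combination of price and length, so one trial need not be both cheap and
good. We therefore run a \emph{sequence} of trials in $D$ with the same $B$.
Each trial is drawn from Lemma~\ref{lem:trial} for the current free set. Its
clamping stays in force whether or not its split is used.

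\begin{lemma}\label{lem:seq}
Suppose that $a_I(q^*)\le B$ at the start of a sequence. Stop at the first good
trial or after $k$ trials, whichever comes first, and let $Z_1,\dots,Z_\tau$ be
the sets clamped. Then
\[
\Ex\sum_{s\le\tau}\pi(Z_s)\ \le\ \Ex\sum_{s\le\tau}a_{Z_s}(q^*)+4B/h .
\]
If $k=2(h+4)i$ for a positive integer $i$, a good trial occurs with probability
at least $1-2^{-i}$.
\end{lemma}
\begin{proof}
The set $I$ only shrinks, so \eqref{eq:trial} holds at $q^*$ for every trial,
conditionally on the past. The quantity $y^*(T)/L-3$ is at least $-3$ for a good
trial and at least $1$ for any other. The event $\tau\ge s$ is determined before
trial $s$, so we may sum to obtain
\[
\Ex\sum_{s\le\tau}\pi(Z_s)+\frac Bh\,(\Ex\tau-4)\ \le\
\Ex\sum_{s\le\tau}a_{Z_s}(q^*).
\]
This proves the first claim. The sets $Z_s$ are disjoint, so the right side is
at most $B$, and $\Ex\tau\le h+4$. By Markov's inequality, $2(h+4)$ trials
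include a good one with probability at least $1/2$. This holds after any
history, which proves the second claim.
\end{proof}

\section{Closing the Gap}

The algorithm cannot recognize a good trial, and it does not know $a_I(q^*)$.
Both can be guessed from polylogarithmically many possibilities. It remains to
bound the information carried by a boundary.

Put $K=48(8L+1)$. A labeling of the boundary vertices of a region is
\emph{admissible} if it is $0$ on clamped vertices, and the labels of the free
vertices change at most $K$ times around the boundary walk. Clamped vertices are
skipped in this count. The walk has length $O(n)$, so there are $n^{O(L)}$
admissible labelings.

\begin{lemma}\label{lem:adm}
If a region is obtained using only the splits of good trials, then $S^*$, with
the clamped vertices removed, labels its boundary admissibly.
\end{lemma}
\begin{proof}
We show by induction that each stretch has at most $8L$ changes. The initial
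boundary has at most one free vertex, so it has no changes. Trials never clamp a
boundary vertex, so old stretches keep the bound.

By Lemma~\ref{lem:split}, a new stretch is a walk in the root paths, and it uses
each edge at most twice. Between two successive free vertices it traverses the
forest path that joins them. This path lies in $T$, because $T$ contains their
paths to the root. If their labels differ, the path has an edge with $y^*=1$.
Hence the stretch has at most $2y^*(T)\le8L$ changes.

There are at most $48$ marks, and joining the stretches adds at most $48$
changes.
\end{proof}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $0<\eps\le1$ and nonnegatively
weighted clauses of length at most two on a planar graph, finds a state $X$ with
$F(X)\le(1+\eps)\min F$ with probability at least $2/3$. Its expected running
time is $n^{O(\eps^{-2}+\eps^{-1}\log\log n)}$ times a polynomial in the input
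length. For any planar binary MRF it therefore finds a state with
\[
E(X)\le E_{MAP}+\eps\,(E_{MAP}-E_{TRW}).
\]
\end{theorem}
\begin{proof}
A nonnegative weighted formula is itself an MRF with nonnegative tree-reweighted
bound. So it suffices to treat $F$ as in \eqref{eq:clauses}. Take the known
state from Theorem~\ref{thm:pcc}. With probability at least $9/10$ it has
$W\le10C\Delta$. If $W=0$, return it. Otherwise do the following for each
layering listed in Lemma~\ref{lem:layers}, and return the best state found.

\emph{The search tree.} Treat each layer separately, starting from its initial
region. A node of the search tree is a region with its marks and its free
vertices. A single triangle is a leaf. At any other node, consider the budgets
\[
B=2^i\eps W/n^2,\qquad 0\le i\le2\log_2n+6 .
\]
For each budget, start from the free set of the node and draw a sequence of
\[
N=2(h+4)\lceil\log_2(20n^2h)\rceil
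\]
trials. An \emph{option} is a budget together with an index $s\le N$. It applies
the clampings of the first $s$ trials and the split of trial $s$. Recurse on the
children of every option.

A node has $O(\log^3n)$ children over all its options, and the depth is at most
$h$. So the search tree has $n^{O(\log\log n)}$ nodes.

\emph{The dynamic program.} Assign each clause to a triangle that contains its
variables. For each node and admissible boundary labeling, compute a value as
follows. At a leaf it is the weight of the violated clauses assigned to that
triangle. At any other node it is the least sum of the children's values. The
minimum is over all options, and over admissible labelings of the at most seven
children that agree with each other and with the given labeling. It is infinite
if there are none. This takes $n^{O(L)}$ operations per node.

Children share only boundary vertices. Hence every finite value at the root is
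$F(S_j)$ for a set $S_j\subseteq V_j$, and we keep the best such set. Output
$S=\bigcup_jS_j$. No clause meets two layers, so
\begin{equation}\label{eq:sum}
F(S)-F(\emptyset)=\sum_j\big(F(S_j)-F(\emptyset)\big).
\end{equation}

\emph{The error.} Consider the layering with $\pi(Z_0)+A\le17\eps W$. Select
options from the top down. At each node take the least budget with
$B\ge a_I(q^*)$, which exists because $A\le17\eps W$. Then take the first good
trial of its sequence. If there is none, declare failure and stop in that
branch.

Over all layers, at most $2n^2$ nodes are selected at each depth. By
Lemma~\ref{lem:seq}, the probability of any failure is at most $1/10$.

The selected nodes at one depth have disjoint sets $I$, and each has
$B\le2a_I(q^*)+\eps W/n^2$. Their budgets thus sum to at most $2A+2\eps W$. Each
vertex is clamped at most once, so the accounts of all vertices clamped in the
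selected trials sum to at most $A$. Let $\Pi$ be the total price of those
clampings and of $Z_0$. Summing Lemma~\ref{lem:seq} over the $h$ depths gives
\[
\Ex\,\Pi\ \le\ \pi(Z_0)+A+h\cdot\frac4h\,(2A+2\eps W)\ \le\ 161\,\eps W .
\]
So $\Pi\le1610\,\eps W$ with probability at least $9/10$.

Let $S'$ be $S^*$ with all these clamped vertices removed. By
\eqref{eq:price}, $F(S')\le\Delta+\Pi$. If no failure occurs,
Lemma~\ref{lem:adm} shows that the dynamic program for $V_j$ considers
$S'\cap V_j$. Applying \eqref{eq:sum} to both $S$ and $S'$ gives $F(S)\le F(S')$.
Thus, with probability at least $7/10$,
\[
F(S)\le(1+16100\,C\eps)\,\Delta .
\]
Rescaling $\eps$ by a constant completes the proof.
\end{proof}

The theorem applies to combinatorial problems measured above their linear
programming bound. Here is one example.

\begin{corollary}
Let a planar graph with nonnegative vertex weights have minimum vertex cover
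weight $\mathrm{OPT}$ and minimum fractional cover weight $\mathrm{LP}$. With
the time and probability of Theorem~\ref{thm:main}, one can find a vertex cover
of weight at most $\mathrm{OPT}+\eps(\mathrm{OPT}-\mathrm{LP})$.
\end{corollary}
\begin{proof}
Use the vertex weights as unary costs. Charge each uncovered edge more than
twice the total vertex weight. Then $E_{MAP}=\mathrm{OPT}$ and
$E_{TRW}=\mathrm{LP}$, and every state of energy at most $2\,\mathrm{OPT}$ is a
cover.
\end{proof}

One might hope to replace $E_{TRW}$ by $E_{PCC}$ in Theorem~\ref{thm:main}. This
is hard even with a large constant in place of $\eps$.

\begin{theorem}\label{thm:hard}
For every $\alpha\ge0$ it is NP-hard to find, in a planar binary MRF, a state
with $E(X)\le E_{MAP}+\alpha(E_{MAP}-E_{PCC})$.
\end{theorem}
\begin{proof}
Planar positive 1-in-3-SAT is NP-hard \citep{MR}. Replace each clause
$\{i,j,k\}$ by a triangle, which preserves planarity, and give it the energy
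\[
(X_i+X_j+X_k-1)^2=1+X_i+X_j+X_k-[X_i\ne X_j]-[X_j\ne X_k]-[X_k\ne X_i].
\]
We keep the constant terms in all bounds.

For the distribution in \eqref{eq:nu}, put $z=z_{ij}+z_{jk}+z_{ki}$ and
$m=m_i+m_j+m_k$. At most two edges of a triangle can disagree, so $z\le2$. Also
$z_{ij}\le m_i+m_j$, so $z\le2m$. Averaging gives $z\le1+m$, and hence
$E_{PCC}\ge0$. A satisfiable instance therefore has $E_{MAP}=E_{PCC}=0$, and the
required state is a satisfying assignment.
\end{proof}

\section{Discussion}

In a planar binary MRF, the cycle covering bound always removes a fixed share of
the tree-reweighted duality gap. Any share short of the whole can be removed in
time $n^{O(\log\log n)}$: when the algorithm succeeds, its state $X$ places
$E_{MAP}$ between $E_{TRW}+F(X)/(1+\eps)$ and $E_{TRW}+F(X)$. Both results
depend on there being two labels, through the identity \eqref{eq:key}. Their
constants are large, and we make no claim about practical running time.

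The main open question is whether a polynomial-time scheme exists. One source of
the $\log\log n$ is the number of options at each node. The more serious source
is the truncation in Lemma~\ref{lem:trial}, whose error must be of order
$1/\log n$ at each level.

Our guarantee also does not exploit matching. A planar model without unary terms
can have a large tree-reweighted gap and still be exactly solvable. It would be
interesting to obtain an error of $\eps\sum_i|\theta_i|$, whatever the pairwise
potentials.

\end{document}
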